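\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage[colorlinks,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{times}

\newcommand{\innp}[1]{\left\langle #1 \right\rangle}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\cl}{\mathcal{K}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\adgt}{\textsc{adgt}}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

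\title{Conjugate Gradients Beyond Quadratics:\\ The Quadratic Twin and the Exact Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note studies the method of conjugate gradients, understood as exact minimization over the span of all past gradients, on convex functions that need not be quadratic. We show that every run on an $L$-smooth, $\mu$-strongly convex function has a \emph{quadratic twin}: a quadratic with spectrum in $[\mu/4,2L]$ on which the method sees exactly the same function values and gradients. Chebyshev polynomials therefore bound the convergence on general convex functions, and the leading constants they give are sharp. We also determine the exact worst-case linear rate for every condition number, in terms of the root of a quartic. This rate is always slower than that of the triple momentum method. On ill-conditioned problems, conjugate gradients with unlimited memory and exact searches can take $\sqrt{2}$ times as many iterations as a fixed-step method.
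\end{abstract}

\section{Introduction}

The method of conjugate gradients (CG) of Hestenes and Stiefel~\cite{HS52} minimizes a convex quadratic over the span of the gradients it has seen. On a quadratic, every method that moves along past gradients stays in the same Krylov subspaces, so none of them can get ahead of CG. The classical convergence bounds follow by comparing CG with the Chebyshev iteration.

Diakonikolas and Orecchia~\cite{DO19cg} observed that one can instead compare CG with the accelerated methods of Nesterov~\cite{Nes83} and Nemirovski~\cite{NY83}. Using the Approximate Duality Gap Technique (\adgt)~\cite{DO19gap}, they analyzed all of these methods through a single orthogonality condition. Their argument carries guarantees from general smooth convex functions to CG on quadratics, and it uses no polynomials.

The description of CG as a span search makes sense for any convex function, and its iterates still satisfy that orthogonality condition. This suggests asking whether the reduction can be reversed. \emph{Can CG do anything on a smooth convex function that it does not already do on a comparably conditioned quadratic?} If it cannot, how much conditioning is lost in passing to the quadratic, and is the loss small enough for CG to remain the best method?

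In this note, we answer these questions. To each run of CG on an $L$-smooth, $\mu$-strongly convex function we attach an explicit quadratic, its twin, on which CG produces the same function values and the same gradients. The spectrum of the twin lies in $[\mu/4,2L]$, and its minimizer is at most twice as far from the initial point (Theorem~\ref{thm:twin}). Bounds on the errors and residuals of linear CG that depend only on these quantities thus hold for general convex functions, with the condition number multiplied by $8$.

The factor $8$ cannot be reduced. We show this by finding the exact worst-case rate (Theorem~\ref{thm:exact}). With $q=\mu/L$, the optimality gap of CG contracts in the worst case by
\[
 \omega=1-\sigma^2 \ \text{ per iteration, where } \sigma\in(0,1) \text{ solves }\ \sigma^4+2q\sigma^3-2q\sigma=q(2-q).
\]
For small $q$, this is $1-\sqrt{2q}$ to first order. For every $q\in(0,1)$, it is larger than the factor $(1-\sqrt q)^2$ of the triple momentum method~\cite{VFL18}. Hence CG, which is optimal on quadratics and exactly minimax optimal on smooth convex functions~\cite{Dro17,DT20}, is \emph{not} optimal on smooth strongly convex functions. The rate $\omega$ also marks the limit of unified analyses. We prove it under one orthogonality condition that covers CG together with methods of Nesterov's and Nemirovski's type, and no theorem whose hypotheses hold for CG can give a better rate.

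\subsection{Related Work}

Span search on general convex functions goes back to Nemirovski and Yudin~\cite{NY83}. The closest work to ours is that of Drori and Taylor~\cite{DT20}, who call it the greedy first-order method. For $\mu=0$, its worst case equals that of the optimized gradient method~\cite{KF16} and matches the lower bound of Drori~\cite{Dro17}. For $\mu>0$, Drori and Taylor express the worst case at each horizon as a semidefinite program. They solve it numerically and note that no analytical solution is known. The unified analyses in~\cite{DO19cg} and in Karimi and Vavasis~\cite{KV17} give the factor $1-\sqrt q$. Kuruzov, Dorofeev, and Gasnikov~\cite{KDG26} recently studied how much memory a subspace search needs in order to accelerate. We are not aware of an earlier determination of the rate of the full span search, or of a proof that this rate is suboptimal.

Among fixed-step methods, the factor $(1-\sqrt q)^2$ is attained in~\cite{VFL18,TD23}, and it is optimal in the black-box model~\cite{DT22}. Park, Park, and Ryu~\cite{PPR23} gave a fixed-step method whose guarantee agrees with $\omega$ to first order. The exact asymptotic rate of Nesterov's method is studied in~\cite{PS26}.

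We use several known ideas. Meurant~\cite{Meu20}, extending a result from~\cite{HS52}, showed that any positive residual norms and decreasing errors are produced by CG on some quadratic. The existence of a twin is an instance of this fact; what is new is that its spectrum is controlled by the original function. The negative squared distance in our gap estimate is borrowed from the potential function of~\cite{TD23}. Our hard instance is a smoothed maximum with orthogonal gradients, as in~\cite{Dro17,DT22}, and we make it finite-dimensional by the projection argument of~\cite{DT20}.

\subsection{Preliminaries}

Throughout, $f:\rr^n\to\rr$ is convex and differentiable, $\vx^*$ is one of its minimizers, and $f^*=f(\vx^*)$. All norms are Euclidean.

\begin{definition}
The function $f$ is $L$-smooth and $\mu$-strongly convex if, for all $\vx,\vx'$,
\[
 \frac{\mu}{2}\|\vx'-\vx\|^2\le f(\vx')-f(\vx)-\innp{\nabla f(\vx),\vx'-\vx}\le\frac L2\|\vx'-\vx\|^2 .
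\]
It has $\mu$-quadratic growth if $f(\vx)-f^*\ge\frac\mu2\,\mathrm{dist}(\vx,\argmin f)^2$ for all $\vx$.
\end{definition}

We need two known facts. The first is part of Theorem 4 in~\cite{THG17}.

\begin{lemma}\label{lem:interp}
Let $f$ be $L$-smooth and $\mu$-strongly convex, with $0\le\mu<L$. For any $\vx,\vx'$ with gradients $\vg,\vg'$,
\[
 f(\vx')\ge f(\vx)+\innp{\vg,\vx'-\vx}+\frac1{2L}\|\vg'-\vg\|^2+\frac{\mu L}{2(L-\mu)}\Big\|\vx'-\vx-\frac1L(\vg'-\vg)\Big\|^2 .
\]
\end{lemma}

The second collects standard properties of the Moreau envelope (see, e.g.,~\cite{BC17}).

\begin{lemma}\label{lem:moreau}
Let $h:\rr^n\to\rr$ be convex. Its envelope $f(\vx)=\min_\vy\{h(\vy)+\frac12\|\vx-\vy\|^2\}$ is convex and $1$-smooth. If $\vg\in\partial h(\vy)$, then $\nabla f(\vy+\vg)=\vg$ and $f(\vy+\vg)=h(\vy)+\frac12\|\vg\|^2$. If $h-\frac m2\|\cdot\|^2$ is convex for some $m>0$, then $f$ is $\frac{m}{1+m}$-strongly convex.
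\end{lemma}

\paragraph{Method of Conjugate Gradients}
Write $\vg_k=\nabla f(\vx_k)$ and $\delta_k=f(\vx_k)-f^*$. A \emph{run} of CG from $\vx_0$ is a sequence with
\begin{equation}\label{eq:CG}\tag{CG}
 \vx_k\in\argmin_{\vx\in\vx_0+\cl_k}f(\vx),\qquad \cl_k=\mathrm{Lin}\{\vg_0,\dots,\vg_{k-1}\}.
\end{equation}
If $f$ is strongly convex, the run exists and is unique. For non-quadratic $f$ the method is an idealization: we count its iterations and do not charge for the searches. By convexity, a sequence is a run if and only if $\vx_k\in\vx_0+\cl_k$ and $\vg_k\perp\cl_k$ for each $k$. In particular,
\begin{equation}\label{eq:orth}
 \innp{\vg_k,\vg_j}=0\quad\text{and}\quad\innp{\vg_k,\vx_k-\vx_j}=0\qquad\text{for all } j<k .
\end{equation}
If $f$ is a quadratic whose Hessian has its spectrum in $[\hat\mu,\hat L]$, Chebyshev polynomials give (see, e.g.,~\cite{Pol87})
\begin{equation}\label{eq:cheb}
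 \delta_k\le\frac{\hat L\|\vx^*-\vx_0\|^2}{2(2k+1)^2}
 \qquad\text{and}\qquad
 \delta_k\le4\bigg(\frac{1-\sqrt{\hat\mu/\hat L}}{1+\sqrt{\hat\mu/\hat L}}\bigg)^{2k}\delta_0\le4e^{-4k\sqrt{\hat\mu/\hat L}}\,\delta_0 .
\end{equation}

\section{Generic Conjugate Gradients: the Quadratic Twin}\label{sec:twin}

Let $f$ be convex and $L$-smooth. Let $\vx_0,\dots,\vx_{d-1}$ be the first $d$ points of a run, none of them optimal. Within this section we end the sequence with $\vx_d:=\vx^*$, so that $\vg_d=\vzero$, $\delta_d=0$, and Eq.~\eqref{eq:orth} holds for all $k\le d$. Set $\gamma_k=\|\vg_k\|$ and $\Delta_k=\delta_k-\delta_{k+1}$. Lemma~\ref{lem:interp} with $\mu=0$, together with Eq.~\eqref{eq:orth}, gives
\begin{equation}\label{eq:descent}
 \Delta_k\ge\frac1{2L}\|\vg_k-\vg_{k+1}\|^2>0,\qquad 0\le k<d .
\end{equation}

\begin{definition}
The \emph{twin} of the run is the quadratic function on $\vx_0+\cl_d$ given by
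\[
 \hat f(\vx)=f(\vx_0)+\innp{\vg_0,\vx-\vx_0}+\frac12\innp{\mA(\vx-\vx_0),\vx-\vx_0},\qquad
 \mA=\sum_{k=0}^{d-1}\frac{(\vg_k-\vg_{k+1})(\vg_k-\vg_{k+1})^T}{2\Delta_k}.
\]
\end{definition}

We view $\mA$ as an operator on $\cl_d$. It is positive definite, because the vectors $\vg_k-\vg_{k+1}$ span $\cl_d$. We first check that the twin reproduces the run.

\begin{proposition}\label{prop:same}
The run of CG on $\hat f$ from $\vx_0$ is
\[
 \hat\vx_k=\vx_0-2\sum_{i<k}\frac{\delta_i-\delta_k}{\gamma_i^2}\,\vg_i,\qquad 0\le k\le d .
\]
It satisfies $\nabla\hat f(\hat\vx_k)=\vg_k$ and $\hat f(\hat\vx_k)=f(\vx_k)$. In particular, $\hat\vx_d$ minimizes $\hat f$, with value $f^*$. Moreover,
\begin{equation}\label{eq:inverse}
 \innp{\vg_i,\mA^{-1}\vg_k}=2\min\{\delta_i,\delta_k\},\qquad 0\le i,k<d .
\end{equation}
\end{proposition}
\begin{proof}
The gradients are orthogonal and the $\delta_i$ decrease, so for $0\le i,k\le d$:
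\begin{equation}\label{eq:coords}
 \innp{\vg_i,\hat\vx_k-\vx_0}=-2\max\{\delta_i-\delta_k,0\}.
\end{equation}
Thus $\innp{\vg_i-\vg_{i+1},\hat\vx_k-\vx_0}$ equals $-2\Delta_i$ for $i<k$ and vanishes for $i\ge k$. It follows that
\[
 \nabla\hat f(\hat\vx_k)=\vg_0+\mA(\hat\vx_k-\vx_0)=\vg_0-\sum_{i<k}(\vg_i-\vg_{i+1})=\vg_k .
\]
As $\hat\vx_k\in\vx_0+\cl_k$ and $\vg_k\perp\cl_k$, these points form the run on $\hat f$. Since $\hat f$ is quadratic, Eq.~\eqref{eq:coords} gives
\[
 \hat f(\hat\vx_k)=f(\vx_0)+\tfrac12\innp{\vg_0+\vg_k,\hat\vx_k-\vx_0}=f(\vx_0)-(\delta_0-\delta_k)=f(\vx_k).
\]
Finally, $\mA^{-1}\vg_k=\hat\vx_k-\hat\vx_d$, so Eq.~\eqref{eq:inverse} also follows from Eq.~\eqref{eq:coords}.
\end{proof}

\subsection{The Twin and Its Spectrum}

The two ends of the spectrum correspond to the two sides of the duality gap. The decrease in function value bounds $\mA$ from above. Weighted sums of lower bounds on $f^*$, of the kind used in \adgt, bound $\mA$ from below.

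For $i<d$, let $\xi_i=\innp{\vg_i,\vx_i-\vx^*}/\gamma_i$. By convexity, $\xi_i\ge\delta_i/\gamma_i>0$. By Eq.~\eqref{eq:orth}, $\xi_i$ is also the coordinate of $\vx_j-\vx^*$ along $\vg_i/\gamma_i$ for every $j\le i$. Hence
\begin{equation}\label{eq:bessel}
 \sum_{i=j}^{d-1}\frac{\delta_i^2}{\gamma_i^2}\le\sum_{i=j}^{d-1}\xi_i^2\le\|\vx_j-\vx^*\|^2,\qquad 0\le j<d .
\end{equation}

\begin{lemma}\label{lem:top}
All eigenvalues of $\mA$ are at most $2L$, and $\|\hat\vx_d-\vx_0\|\le2\|\vx^*-\vx_0\|$.
\end{lemma}
\begin{proof}
Let $\vz\in\cl_d$ have coordinates $z_k$ in the orthonormal basis $\{\vg_k/\gamma_k\}$, and put $z_d=0$. By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:descent},
\[
 \innp{\mA\vz,\vz}=\sum_{k<d}\frac{(\gamma_kz_k-\gamma_{k+1}z_{k+1})^2}{2\Delta_k}
 \le\sum_{k<d}\frac{\gamma_k^2+\gamma_{k+1}^2}{2\Delta_k}\,(z_k^2+z_{k+1}^2)\le2L\|\vz\|^2 .
\]
The second claim follows from $\|\hat\vx_d-\vx_0\|^2=4\sum_{i<d}\delta_i^2/\gamma_i^2$ and Eq.~\eqref{eq:bessel}.
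\end{proof}

\begin{lemma}\label{lem:bottom}
Let $\mu>0$. If $f$ is $\mu$-strongly convex, all eigenvalues of $\mA$ are at least $\mu/4$. If $f$ has $\mu$-quadratic growth, they are at least $\mu/16$.
\end{lemma}
\begin{proof}
Suppose that $f$ is $\mu$-strongly convex. We show that $\innp{\vz,\mA^{-1}\vz}\le\frac4\mu\|\vz\|^2$ for every $\vz=\sum_{i<d}t_i\vg_i$. The entries in Eq.~\eqref{eq:inverse} are positive, so we may assume that all $t_i\ge0$. Let $S_j=\sum_{i\le j}t_i$, with $S_{-1}=0$, and define the weights $a_j=S_j^2-S_{j-1}^2\in[0,2t_jS_j]$. Grouping the terms by their larger index,
\[
 \innp{\vz,\mA^{-1}\vz}=2\sum_{i,j<d}t_it_j\,\delta_{\max\{i,j\}}=2\sum_{j<d}a_j\delta_j .
\]
Strong convexity and Eq.~\eqref{eq:bessel} give $\delta_j\le\gamma_j\xi_j-\frac\mu2\sum_{i\ge j}\xi_i^2$. Summing with the weights $a_j$ and using $\sum_{j\le i}a_j=S_i^2$,
\[
 \sum_{j<d}a_j\delta_j\le\sum_{j<d}\Big(2t_j\gamma_j\,(S_j\xi_j)-\frac\mu2(S_j\xi_j)^2\Big)\le\frac2\mu\sum_{j<d}t_j^2\gamma_j^2=\frac2\mu\|\vz\|^2 ,
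\]
which proves the first claim.

Now suppose that $f$ has $\mu$-quadratic growth, and let $\nu_i=\delta_i^2/\gamma_i^2$. Eq.~\eqref{eq:bessel} is valid for any minimizer. Choosing the one nearest to $\vx_j$ gives $\sum_{i\ge j}\nu_i\le2\delta_j/\mu$. Therefore $\sum_{i:\,\delta_i\le s}\nu_i\le2s/\mu$ for all $s>0$. The rest is the Schur test, as in the proof of Hardy's inequality. Fix $j$ and consider the decreasing function $\psi(s)=\min\{s,\delta_j\}\,s^{-3/2}$. Then
\[
 \sum_{i<d}\nu_i\psi(\delta_i)=\int_0^\infty\Big(\sum_{i:\,\delta_i\le s}\nu_i\Big)(-\psi'(s))\,ds
 \le\frac2\mu\int_0^\infty s\,(-\psi'(s))\,ds=\frac{8\sqrt{\delta_j}}{\mu}.
\]
In the basis $\{\vg_i/\gamma_i\}$, the matrix of $\mA^{-1}$ has entries $M_{ji}=2\min\{\delta_i,\delta_j\}/(\gamma_i\gamma_j)$. With $p_i=\sqrt{\delta_i}/\gamma_i$, the last display reads $\sum_iM_{ji}p_i\le\frac{16}{\mu}p_j$. As all $M_{ji}$ and $p_i$ are positive, the spectral radius of $M$ is at most $16/\mu$.
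\end{proof}

Proposition~\ref{prop:same} and the two lemmas prove our first main result.

\begin{theorem}\label{thm:twin}
Let $f$ be convex and $L$-smooth. For any finite run of CG on $f$ through non-optimal points, there is a convex quadratic with the same minimum value on which CG, started at the same point, produces the same function values and gradients. This quadratic is $2L$-smooth, and its minimizer lies within distance $2\|\vx^*-\vx_0\|$ of $\vx_0$. It is $\frac\mu4$-strongly convex if $f$ is $\mu$-strongly convex, and $\frac\mu{16}$-strongly convex if $f$ has $\mu$-quadratic growth.
\end{theorem}

\subsection{Acceleration in the Polynomial View}

We can now apply Eq.~\eqref{eq:cheb} to the twin of $\vx_0,\dots,\vx_k$. (If $\vx_k$ is optimal, there is nothing to prove.)

\begin{corollary}\label{cor:cheb}
Every run of CG on a convex $L$-smooth function satisfies:
\begin{enumerate}
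\item[(a)] $\delta_k\le L\|\vx^*-\vx_0\|^2/(k+\frac12)^2$;
\item[(b)] $\delta_k\le4\exp\big(-k\sqrt{2\mu/L}\big)\,\delta_0$, if $f$ is $\mu$-strongly convex;
\item[(c)] $\delta_k\le4\exp\big(-k\sqrt{\mu/(2L)}\big)\,\delta_0$, if $f$ has $\mu$-quadratic growth.
\end{enumerate}
\end{corollary}

Each of these bounds is sharp to leading order, as we explain next. Consequently, none of the four constants in Theorem~\ref{thm:twin} can be improved, since that would improve the constant in (a) or the exponent in (b) or (c).

\paragraph{Smooth Convex Functions}
By~\cite{Dro17,DT20}, the worst case of CG over all dimensions is $(1+o(1))L\|\vx^*-\vx_0\|^2/k^2$ as $k\to\infty$. This matches (a).

\paragraph{Strongly Convex Functions}
The exponent in (b) is exact as $\mu/L\to0$. This is part of Theorem~\ref{thm:exact} below.

\paragraph{Functions with Quadratic Growth}
Fix $B>1$ and $N\ge1$, and let $r=1-1/B$ and $m=2(B-1)/B^3$. Take orthogonal vectors $\vg_0,\dots,\vg_N\in\rr^{N+1}$ with $\|\vg_i\|^2=r^i$. Let $f$ be the envelope of
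\[
 h(\vy)=\max\Big\{\frac m2\|\vy\|^2,\ \innp{\vg_0,\vy},\dots,\innp{\vg_N,\vy}\Big\}.
\]
Then $f$ is $1$-smooth, $f(\vzero)=0$, and $f(\vx)\ge\frac\mu2\|\vx\|^2$ with $\mu=\frac m{1+m}$. Put $\vx_k=B\sum_{i=k}^N\vg_i$ and $\vy_k=\vx_k-\vg_k$. The piece $\innp{\vg_k,\vy_k}=(B-1)r^k$ attains the maximum at $\vy_k$: the other linear pieces are at most $Br^{k+1}=(B-1)r^k$, and $\|\vy_k\|^2\le B^3r^k$. By Lemma~\ref{lem:moreau}, $\nabla f(\vx_k)=\vg_k$ and $f(\vx_k)=(B-\frac12)r^k$. Thus $\vx_0,\dots,\vx_N$ is a run with $\delta_k=(1-1/B)^k\delta_0$. As $B\to\infty$, we have $1/B=(1+o(1))\sqrt{\mu/2}$, which matches (c).

\section{The Exact Rate on Strongly Convex Functions}\label{sec:exact}

From now on we rescale $f$ so that $L=1$ and $\mu=q\in(0,1)$. The polynomial
\[
 P(s)=s^4+2qs^3-2qs-q(2-q)
\]
has exactly one positive root $\sigma$, by Descartes' rule of signs. As $P(0)<0$ and $P(1)=(1-q)^2>0$, this root lies in $(0,1)$. Define
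\[
 \theta=1-\sigma,\qquad \omega=1-\sigma^2=\theta(1+\sigma),\qquad m=\frac q{1-q},\qquad c=m(1+\sigma),\qquad \beta=\sigma+\frac{\sigma^2}c .
\]
Expanding shows that $c^2(\beta^2-1)-2c=\sigma^4+2c(\sigma^3-1)-c^2(1-\sigma^2)=P(\sigma)/(1-q)^2$. We therefore have
\begin{equation}\label{eq:param}
 c(\beta-\sigma)=\sigma^2,\qquad c(\beta^2-1)=2 .
\end{equation}
In particular, $\beta>1$. Both the convergence proof and the hard instance use the quartic only through Eq.~\eqref{eq:param}.

\subsection{The Gap Estimate and Its Contraction}

Let $\vx_0,\vx_1,\dots$ be arbitrary query points, with gradients $\vg_k$. Following \adgt, we build an estimate $G_k$ of the optimality gap and then read off a condition on $\vx_k$ under which it contracts.

\paragraph{Upper Bound}
Let $\vy_k=\vx_k-\vg_k$ and $U_k=f(\vx_k)-\frac12\|\vg_k\|^2$, so that $f(\vy_k)\le U_k$. Write $u_k=U_k-f^*$. We also allow the index $*$, with $\vy_*=\vx^*$, $\vg_*=\vzero$, and $u_*=0$. In these variables, Lemma~\ref{lem:interp} says that for any two indices $i,k$:
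\begin{equation}\label{eq:interp}
 u_k\ge u_i+\innp{\vg_i,\vy_k-\vy_i}+\frac m2\|\vy_k-\vy_i\|^2 .
\end{equation}

\paragraph{Gap Estimate}
Let $\vv_0=\vy_0$ and, for $k\ge1$,
\begin{equation}\label{eq:v}
 \vv_k=\omega\vv_{k-1}+\sigma(\vx_k-\theta\vy_{k-1})-\beta\vg_k .
\end{equation}
The coefficients of $\vv_{k-1}$, $\vx_k$, and $\vy_{k-1}$ sum to one. We define
\[
 G_k=\frac1\theta\Big(u_k-\frac{\sigma m}2\|\vy_k-\vx^*\|^2+\frac c2\|\vv_k-\vx^*\|^2\Big).
\]

\begin{proposition}\label{prop:gap}
For all $k\ge0$, $f(\vy_k)-f^*\le G_k$. Further, $G_0\le\frac4\omega(f(\vx_0)-f^*)$.
\end{proposition}
\begin{proof}
Eq.~\eqref{eq:interp} with $i=*$ gives $\frac m2\|\vy_k-\vx^*\|^2\le u_k$. Hence $G_k\ge u_k\ge f(\vy_k)-f^*$. Since $\vv_0=\vy_0$, it also gives $\theta G_0=u_0+\frac m2\|\vy_0-\vx^*\|^2\le2u_0\le2(f(\vx_0)-f^*)$. Finally, $1/\theta=(1+\sigma)/\omega\le2/\omega$.
\end{proof}

\begin{lemma}\label{lem:change}
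Let $b=(\sigma+c)(1+\sigma)$ and $\tau=\frac{\sigma b}{1+b}$. For all $k\ge1$,
\[
 G_k-\omega G_{k-1}\le(1+b)\innp{\vg_k,\ \vx_k-(1-\tau)\vy_{k-1}-\tau\vv_{k-1}} .
\]
\end{lemma}
\begin{proof}
Translate so that $\vx^*=\vzero$. By Eq.~\eqref{eq:interp},
\[
 u_k\le u_{k-1}+\innp{\vg_k,\vy_k-\vy_{k-1}}-\frac m2\|\vy_k-\vy_{k-1}\|^2,\qquad
 u_k\le\innp{\vg_k,\vy_k}-\frac m2\|\vy_k\|^2 .
\]
Average these with weights $\omega$ and $\sigma^2$, and use the identity
\[
 \omega\|\vy_k-\vy_{k-1}\|^2+(\sigma^2+\sigma)\|\vy_k\|^2-\omega\sigma\|\vy_{k-1}\|^2=(1+\sigma)\|\vy_k-\theta\vy_{k-1}\|^2 .
\]
This gives
\begin{equation}\label{eq:step}
 \theta(G_k-\omega G_{k-1})\le\innp{\vg_k,\vy_k-\omega\vy_{k-1}}+\frac c2\Big(\|\vv_k\|^2-\omega\|\vv_{k-1}\|^2-\|\vy_k-\theta\vy_{k-1}\|^2\Big).
\end{equation}
Let $\vw=\vx_k-\theta\vy_{k-1}$, so that $\vy_k-\theta\vy_{k-1}=\vw-\vg_k$ and $\vv_k=\omega\vv_{k-1}+\sigma\vw-\beta\vg_k$. Since $\omega+\sigma^2=1$, the Cauchy--Schwarz inequality gives $\|\omega\vv_{k-1}+\sigma\vw\|^2\le\omega\|\vv_{k-1}\|^2+\|\vw\|^2$. The expression in large parentheses in Eq.~\eqref{eq:step} is therefore at most
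\[
 2\innp{\vg_k,(1-\beta\sigma)\vw-\beta\omega\vv_{k-1}}+(\beta^2-1)\|\vg_k\|^2 .
\]
As $c(\beta^2-1)=2$ and $\vy_k=\vx_k-\vg_k$, the terms in $\|\vg_k\|^2$ cancel, leaving
\[
 \theta(G_k-\omega G_{k-1})\le\innp{\vg_k,\ \vx_k-\omega\vy_{k-1}+c(1-\beta\sigma)(\vx_k-\theta\vy_{k-1})-c\beta\omega\vv_{k-1}} .
\]
Substitute $c\beta=\sigma(\sigma+c)$. The coefficient of $\vx_k$ is $1-\sigma^3+c\omega=\theta(1+b)$, and that of $\vv_{k-1}$ is $-\theta\sigma b$. The three coefficients sum to $\sigma^2-c(\beta-\sigma)=0$. Dividing by $\theta$ completes the proof.
\end{proof}

Proposition~\ref{prop:gap} and Lemma~\ref{lem:change} immediately yield a sufficient condition of the same form as the one in~\cite{DO19cg}.

\begin{theorem}\label{thm:unified}
Suppose that the query points satisfy
\begin{equation}\label{eq:cond}
 \innp{\nabla f(\vx_i),\ \vx_i-(1-\tau)\vy_{i-1}-\tau\vv_{i-1}}\le0,\qquad 1\le i\le k .
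\end{equation}
Then $f(\vy_k)-f^*\le4\omega^{k-1}(f(\vx_0)-f^*)$.
\end{theorem}

\subsection{Three Methods with the Same Guarantee}

\paragraph{Fixed Steps}
The choice $\vx_i=(1-\tau)\vy_{i-1}+\tau\vv_{i-1}$ satisfies Eq.~\eqref{eq:cond}. It gives a method of Nesterov's type that uses one gradient per iteration.

\paragraph{A Line Search}
As in Nemirovski's method, let $\vx_i$ minimize $f$ over the affine hull of $\vy_{i-1}$ and $\vv_{i-1}$. The vector $\vx_i-(1-\tau)\vy_{i-1}-\tau\vv_{i-1}$ is then a multiple of $\vv_{i-1}-\vy_{i-1}$, which is orthogonal to $\nabla f(\vx_i)$. So Eq.~\eqref{eq:cond} holds.

\paragraph{Method of Conjugate Gradients}
For a run of~\eqref{eq:CG}, the points $\vy_i$ and $\vv_i$ appear only in the analysis. By induction from Eq.~\eqref{eq:v}, both $\vy_{i-1}$ and $\vv_{i-1}$ lie in $\vx_0+\cl_i$. So does $\vx_i$, and $\vg_i\perp\cl_i$, which gives Eq.~\eqref{eq:cond}. Since $f(\vx_k)\le f(\vy_{k-1})$, we obtain
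\begin{equation}\label{eq:upper}
 \delta_k\le4\omega^{k-2}\delta_0,\qquad k\ge1 .
\end{equation}

\subsection{A Matching Instance}

We now construct a function on which CG converges at exactly the rate $\omega$. Each iteration discovers one new direction. The error in that direction is not removed at once, but decays by a factor $\theta$ in each later iteration.

\begin{proposition}\label{prop:hard}
For every $q\in(0,1)$ and $N\ge1$, there are a $1$-smooth, $q$-strongly convex function on $\rr^{N+1}$ and a run of CG on it with $\delta_k=\omega^k\delta_0>0$ for all $0\le k\le N$.
\end{proposition}
\begin{proof}
We first build data satisfying Eq.~\eqref{eq:interp} in $\ell^2(\mathbb Z)$. Let $\{\vg_i\}_{i\in\mathbb Z}$ be orthogonal vectors with $\|\vg_i\|^2=\omega^i$, and set
\[
 \bar\vy_k=\beta\sum_{i>k}\vg_i+(\beta-1)\sum_{i\le k}\theta^{k-i}\vg_i .
\]
The series converge because $\theta^2<\omega<1$. For $j\ge0$,
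\[
 \omega^{-k}\innp{\bar\vy_k,\bar\vy_{k+j}}=\frac{\beta^2\omega^{j+1}}{\sigma^2}+\beta(\beta-1)\sum_{i=1}^j\omega^i\theta^{j-i}+(\beta-1)^2\theta^j\sum_{i\ge0}\Big(\frac{\theta^2}\omega\Big)^i .
\]
The two sums equal $\frac{1+\sigma}\sigma(\omega^j-\theta^j)$ and $\frac{1+\sigma}{2\sigma}$, respectively. Collecting the terms in $\omega^j$ and $\theta^j$ and using Eq.~\eqref{eq:param},
\[
 m\innp{\bar\vy_k,\bar\vy_{k+j}}=\omega^k\Big(\frac{c\beta(\beta-\sigma)}{\sigma^2}\,\omega^j-\frac{c(\beta^2-1)}{2\sigma}\,\theta^j\Big)=\omega^k\Big(\beta\omega^j-\frac{\theta^j}\sigma\Big).
\]
Consider the linear functions $\ell_i(\vy)=\innp{\vg_i-m\bar\vy_i,\vy}$. The last display gives
\[
 \omega^{-k}\ell_i(\bar\vy_k)=
 \begin{cases}
  \theta^{i-k}/\sigma, & i>k,\\[2pt]
  \big(\beta-1+\frac1\sigma\big)(1+\sigma)^{i-k}-\beta, & i\le k .
 \end{cases}
\]
Both expressions are at most $\theta/\sigma$, and the second equals $\theta/\sigma$ at $i=k$. Hence $\ell_k(\bar\vy_k)\ge\max\{0,\ell_i(\bar\vy_k)\}$ for all $i,k$.

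Add the index $*$, with $\bar\vy_*=\vg_*=\vzero$ and $\ell_*=0$, and let $I=\{0,\dots,N,*\}$. Define $u_k=\ell_k(\bar\vy_k)+\frac m2\|\bar\vy_k\|^2$ for $k\in I$. Then $u_*=0$, and $u_k=\omega^ku_0>0$ for $0\le k\le N$. For all $i,k\in I$,
\[
 u_i+\innp{\vg_i,\bar\vy_k-\bar\vy_i}+\frac m2\|\bar\vy_k-\bar\vy_i\|^2=\ell_i(\bar\vy_k)+\frac m2\|\bar\vy_k\|^2\le u_k .
\]

Next, let $\vy_k$ be the orthogonal projection of $\bar\vy_k$ onto $E=\mathrm{Lin}\{\vg_0,\dots,\vg_N\}\cong\rr^{N+1}$. Projection preserves the inner products with $\vg_i$ for $i\in I$, and it does not increase distances. So the triples $(\vy_k,\vg_k,u_k)$, $k\in I$, satisfy Eq.~\eqref{eq:interp}. On $E$, define
\[
 h(\vy)=\max_{i\in I}\Big\{u_i+\innp{\vg_i,\vy-\vy_i}+\frac m2\|\vy-\vy_i\|^2\Big\}.
\]
The $k$th piece attains the maximum at $\vy_k$, so $h(\vy_k)=u_k$ and $\vg_k\in\partial h(\vy_k)$. Let $f$ be the envelope of $h$. By Lemma~\ref{lem:moreau}, $f$ is $1$-smooth and strongly convex with constant $\frac m{1+m}=q$. The index $*$ shows that $\vx^*=\vzero$ and $f^*=0$. For $0\le k\le N$, the point
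\[
 \vx_k=\vy_k+\vg_k=\beta\sum_{i=k}^N\vg_i+(\beta-1)\sum_{i=0}^{k-1}\theta^{k-i}\vg_i
\]
has $\nabla f(\vx_k)=\vg_k$ and $f(\vx_k)=\omega^k(u_0+\frac12)$. Since $\vx_k-\vx_0\in\cl_k$ and $\vg_k\perp\cl_k$, these points form the run of CG from $\vx_0$.
\end{proof}

We can now state our second main result.

\begin{theorem}\label{thm:exact}
Let $q=\mu/L\in(0,1)$. Let $W_k$ be the supremum of $\delta_k/\delta_0$ over all runs of CG from non-optimal points on $L$-smooth, $\mu$-strongly convex functions, in all dimensions. Then
\[
 \omega^k\le W_k\le4\omega^{k-2}\qquad\text{for all } k\ge1 .
\]
The rate satisfies $(1-\sqrt q)^2<\omega<1-\sqrt q$. As $q\to0$,
\[
 \omega=1-(2q)^{1/2}-\tfrac12(2q)^{3/4}+O(q).
\]
\end{theorem}
\begin{proof}
The bounds on $W_k$ are Proposition~\ref{prop:hard} and Eq.~\eqref{eq:upper}. Write $P(s)=s^4-2qs(1-s^2)-q(2-q)$. If $s\in(0,1)$ satisfies $1-s^2=(1-\sqrt q)^2$, then $P(s)=2q(1-\sqrt q)^2(1-s)>0$, so $\sigma<s$. If it satisfies $s^2=\sqrt q$, then $P(s)=-q(1-q)-2qs(1-s^2)<0$, so $\sigma>s$. This proves the two inequalities for $\omega$. Finally, $\sigma^4=2q(1+\sigma-\sigma^3-q/2)$ shows first that $\sigma=(2q)^{1/4}+O(q^{1/2})$, and then that $\sigma^2=\sqrt{2q}\,\big(1+\sigma/2+O(\sqrt q)\big)$.
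\end{proof}

The triple momentum method uses one gradient per iteration and has error at most $C(q)(1-\sqrt q)^{2k}\delta_0$, where $C(q)$ does not depend on the dimension~\cite{VFL18}. On the function of Proposition~\ref{prop:hard}, its error after $N$ iterations is therefore smaller than that of CG by a factor exponential in $N$. The ratio of the two exponents, $\log\big((1-\sqrt q)^2\big)/\log\omega$, tends to $\sqrt2$ as $q\to0$.

As an example, take $L/\mu=100$. The factor guaranteed in~\cite{DO19cg} is $0.9$, the exact factor for CG is $\omega\approx0.837$, and the factor for triple momentum is $0.81$. For CG restricted to quadratics, it is $(9/11)^2\approx0.669$.

\section{Conclusion}

Judged by its function values and gradients, a run of CG on a smooth strongly convex function is a run of linear CG on a quadratic with at most $8$ times the condition number. This factor is sharp, and it is large enough for a fixed-step method to overtake CG. The rate $\omega$ is the best that any analysis shared by CG and accelerated methods can certify on this class.

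Two questions remain. Theorem~\ref{thm:exact} determines $W_k$ only up to the factor $4\omega^{-2}$, and a time-varying version of our gap estimate might give its exact value. It would also be useful to know whether an approximate twin exists when the searches are inexact, since the finite-precision theory of linear CG could then be brought to bear on non-quadratic problems.

\end{document}
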